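# The Exact Rate of Error Forgetting in Bregman Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract** This article determines the worst-case effect of inexact subproblem solutions on Bregman iteration, or the augmented Lagrangian method, for minimizing a closed convex function $J(x)$ subject to $Ax=b$. Yin and Osher showed that if $J$ is piece-wise linear and the iterates stay on the optimal face, only the last two errors matter. We drop both hypotheses and assume only that a Lagrange multiplier and the subproblem minimizers exist. For two standard stopping tests, we compute the largest possible residual $\|A\bar x^K-b\|$ exactly, for every number of steps $K$, every initial dual distance, and all penalties and tolerances. With unit penalties and a constant tolerance $\varepsilon$, the tests behave differently. If the distance to the subproblem solution is controlled, the worst case grows like $\varepsilon\sqrt{(\ln K)/2}$. If the subproblem objective gap is at most $\varepsilon^2/2$, it tends to $C\varepsilon$ with $C\approx2.166$, compared with the bound $2\varepsilon$ on the optimal face. For each $K$, both worst cases are attained by $\ell_1$-minimization with $A$ the $K\times K$ identity matrix.

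**Keywords** Bregman iteration · augmented Lagrangian method · error forgetting · inexact proximal point method · worst-case analysis

## 1 Introduction

We ask how quickly Bregman iteration forgets its numerical errors when it is applied to

$$\min_{x\in\mathbb R^n}\{J(x):Ax=b\},\tag{1}$$

where $J$ is convex, $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. Given penalties $h_k>0$ and an initial multiplier $\lambda^1$, the $k$th subproblem is to minimize

$$L_k(x):=J(x)-\langle\lambda^k,Ax-b\rangle+\frac{h_k}{2}\|Ax-b\|^2 .$$

The inexact iteration is

$$\bar x^k\leftarrow\hat x^k+w^k,\qquad \hat x^k\in\arg\min L_k,\tag{2a}$$

$$\lambda^{k+1}\leftarrow\lambda^k-h_k(A\bar x^k-b),\tag{2b}$$

where $w^k$ is the error of the subproblem solver.

Yin and Osher [1] studied (2) with $h_k=1$ and piece-wise linear $J$. Assuming that the iterates have reached the optimal face and remain there, they showed that $\bar x^{k+1}$ differs from a solution by $w^{k+1}-w^k$. All earlier errors have disappeared. They called this *error forgetting*, and they left the identification of the face as an assumption.

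We determine how much of this property survives without that assumption and for general $J$. The answer depends on whether the solver meets the *distance test*

$$\|Aw^k\|\le\varepsilon_k\tag{D}$$

or the stronger *gap test*

$$L_k(\bar x^k)-\min L_k\le\tfrac12h_k\varepsilon_k^2.\tag{G}$$

For example, take $h_k=1$ and $\varepsilon_k=\varepsilon$, and start from an optimal multiplier. The maximum of $\|A\bar x^K-b\|$ over all problems and all admissible errors is

$$\varepsilon+\varepsilon\Big(\sum_{j=1}^{K-1}\frac1{2j-1}\Big)^{1/2}\quad\text{under (D)},\tag{3}$$

$$\varepsilon\inf_{0<\tau<1}\Big(\frac1\tau+\sum_{j=1}^{K-1}\frac1{j^2-\tau}\Big)^{1/2}\quad\text{under (G)}.\tag{4}$$

The index $j$ is the age of an error. The first series diverges, so under (D) no constant multiple of the tolerance bounds the residual, even within the class of $\ell_1$ problems. The second converges, so under (G) errors do not accumulate in the residual, whether or not $J$ is piece-wise linear. Theorems 1 and 2 give the exact values for general data.

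### 1.1 Background of Bregman Iteration

Bregman iteration was proposed for image restoration in [2] and applied to $\ell_1$-minimization in [3], where it was identified with the augmented Lagrangian method [4, 5]. The form used in [1] minimizes $J(x)+\frac12\|Ax-\bar b^k\|^2$. It is the case $h_k=1$, $\lambda^1=0$ of (2), with $\bar b^k=b+\lambda^k$. We allow any $\lambda^1$, so that the results also apply to any final segment of a run.

Rockafellar [6, 7] interpreted (2) as the proximal point method on the dual problem. Up to scaling, (D) and (G) are his absolute error criteria without the requirement of summability. The classical analysis of (G) proceeds by reducing it to (D). Formulas (3) and (4) show that this reduction loses an unbounded factor.

### 1.2 Organization

Subsection 2.1 fixes notation, Subsection 2.2 presents the example behind both lower bounds, and Subsection 2.3 discusses earlier work. Subsections 2.4 and 2.5 treat the distance test and the gap test, respectively. Section 3 concludes.

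## 2 Main Results

### 2.1 Notation

Unmarked norms are Euclidean. The following assumption is in force throughout.

**Assumption 1** *The function $J$ is proper, closed and convex. Problem (1) has a solution $x^*$ and a multiplier $\lambda^*$ with $A^\top\lambda^*\in\partial J(x^*)$. Each subproblem in (2a) has a minimizer.*

The *data* are the number of steps $K\ge1$, the penalties $h_k>0$, the tolerances $\varepsilon_k\ge0$, and a bound $d\ge\|\lambda^1-\lambda^*\|$. From them we form:

- Error budgets: $a_0=d$, and $a_k=h_k\varepsilon_k$ for $1\le k\le K$.
- Remaining penalties: $S_k=h_{k+1}+\dots+h_K$ for $0\le k<K$, and $S_K=0$.
- Increments: $\Delta_k=S_k^2-S_{k+1}^2$ for $0\le k<K$.

With unit penalties, $S_{K-j}=j$ and $\Delta_{K-j}=2j-1$.

The negative dual function

$$g(y):=\sup_x\{\langle y,Ax-b\rangle-J(x)\}$$

is proper, closed and convex, and $0\in\partial g(\lambda^*)$. Put

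$$r^k=A\hat x^k-b,\qquad y^k=\lambda^k-h_kr^k.$$

The optimality condition $A^\top y^k\in\partial J(\hat x^k)$ says that $\hat x^k$ attains the supremum defining $g(y^k)$. Hence $r^k\in\partial g(y^k)$. Equivalently, $y^k=P_k(\lambda^k)$ for the nonexpansive map $P_k=(I+h_k\partial g)^{-1}$. We also set $y^0=\lambda^*$ and $r^0=0$. Since $y^k-\lambda^{k+1}=h_kAw^k$ for $k\ge1$, test (D) gives

$$\|y^k-\lambda^{k+1}\|\le a_k,\qquad 0\le k<K.\tag{5}$$

Let $D_J^p(u,v)=J(u)-J(v)-\langle p,u-v\rangle$ denote the Bregman distance. Expanding the square in $L_k$ gives

$$L_k(\bar x^k)-L_k(\hat x^k)=\frac{h_k}2\|Aw^k\|^2+D_J^{A^\top y^k}(\bar x^k,\hat x^k).\tag{6}$$

Thus (G) implies (D), and the two tests agree when the Bregman distance in (6) vanishes.

### 2.2 A Motivating Example

Take $J(x)=10|x|$, $A=1$, $b=3$ and $h_k=1$. Four exact steps lead from the multiplier $0$ to the optimal multiplier $10$, and we start counting there. The table shows two runs.

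| | Run I: $\lambda^k$ | $\hat x^k$ | $w^k$ | Run II: $\lambda^k$ | $\hat x^k$ | $w^k$ |
|---|---|---|---|---|---|---|
| $k=1$ | 10 | 3 | 5 | 10 | 3 | 9 |
| $k=2$ | 5 | 0 | 3 | 1 | 0 | 0 |
| $k=3$ | 5 | 0 | 1 | 4 | 0 | 0 |
| $k=4$ | 7 | 0 | 0 | 7 | 0 | 0 |

In both runs the errors push the multiplier below $10$, and $\hat x^k$ stays at zero while the multiplier recovers. The final squared residual is $9$. It equals $5^2/5+3^2/3+1^2/1$ in Run I and $9^2/3^2$ in Run II. These are the weights $1/(2j-1)$ and $1/j^2$ that will appear for (D) and (G) when the last step is exact. The second and third errors of Run I move the point off the face of $\hat x^k$, for which (G) charges extra through (6).

Our extremal problems carry out such runs in parallel, with coordinate $i$ first disturbed at step $i$.

**Lemma 1** *Index the coordinates of $\mathbb R^K$ by $i=0,\dots,K-1$. Let $b,e^0,\dots,e^{K-1}\in\mathbb R^K$ be nonnegative, with $e_i^l=0$ for $l<i$. Define*

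$$t_i^k=\sum_{l=i}^{k-1}e_i^l-(S_i-S_k)b_i,\qquad i<k\le K,$$

*and suppose that $t_i^k\ge0$ whenever $i<k<K$. Take $A=I$ and $J=\mu\|\cdot\|_1$ with $\mu>\max_i\sum_le_i^l$. Run (2) with $\lambda^1=\mu\mathbf 1-e^0$ and $w^k=e^k/h_k$ for $1\le k<K$. Then*

$$\lambda_i^k=\mu,\quad \hat x_i^k=b_i\quad(1\le k\le i),\qquad\qquad \hat x_i^k=\max\{-t_i^k,0\}/h_k\quad(i<k\le K).$$

*Moreover, $\lambda_i^k+h_kb_i=\mu-t_i^k$ for $i<k\le K$.*

*Proof* The subproblem is separable, and $h_k\hat x_i^k$ is the soft thresholding of $\lambda_i^k+h_kb_i$ at level $\mu$. Until coordinate $i$ is disturbed, we therefore have $\lambda_i^k=\mu$ and $\hat x_i^k=b_i$. Next, $\lambda_i^{i+1}=\mu-e_i^i$, which is the last assertion for $k=i+1$.

Suppose that the last assertion holds at $k$. Since $\mu-t_i^k>0$, thresholding gives the stated value of $\hat x_i^k$. If $k<K$, this value is zero, so (2b) gives $\lambda_i^{k+1}=\mu-t_i^k-e_i^k$. Adding $h_{k+1}b_i$ proves the assertion at $k+1$. □

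In these problems $x^*=b$ is the unique solution, $\lambda^*=\mu\mathbf 1$ is a multiplier, and $\|\lambda^1-\lambda^*\|=\|e^0\|$.

### 2.3 Related Existing Results

Theorem 4 and Corollary 1 of [1] give $\bar x^{k+1}-\breve x=w^{k+1}-w^k$ for a solution $\breve x$. They require piece-wise linear $J$, identification of the optimal face (Assumption 2 there), and a further subgradient condition. Under (D) with constant tolerance, the residual is then at most $2\varepsilon$. Persistent errors have also been analyzed under Hölderian growth conditions [8].

For general convex problems without errors, the bound $\|r^K\|\le d/S_0$ is known and tight; see [9–11]. Both of our theorems reduce to it when the tolerances vanish. With errors, last-iterate rates of order $K^{-1/2}$ under summability conditions are given in [12, 13], and rates for averaged iterates in [14]. The closest inequality to ours is (20) of Andrews, Carpentier and Taylor [13]. With unit penalties it reads

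$$\|r^{k+1}\|^2\le\|r^k\|^2+\varepsilon_k^2.$$

This is the one-step case of Lemma 2 below. Iterating it gives every past error the same weight, and hence growth of order $\varepsilon\sqrt K$.

Barré, Taylor and Bach [15] compute worst-case guarantees for inexact proximal methods by semidefinite programming. Salzo and Villa [16] obtain rates for accelerated methods that depend on the type of error. Liu and Hu [17] bound the objective error of perturbed Douglas–Rachford splitting using age-dependent coefficients, each sharp for a single error. We know of no earlier formula for the worst-case residual under (D) or (G) for general $K$ and tolerances.

Our proofs use two ideas from the last-iterate analysis of subgradient methods, where logarithmic factors also arise: the suffix averages of Shamir and Zhang [18] and the moving reference points of Zamani and Glineur [19]. The concave majorant below is the usual construction from isotonic regression.

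### 2.4 Error Accumulation under the Distance Test

We begin with an inequality that discounts each error by its age.

**Lemma 2** *Let $g$ be any proper convex function, and let $r^k\in\partial g(y^k)$ for $0\le k\le K$. If*

$$y^{k-1}-y^k=h_kr^k+e^{k-1},\qquad 1\le k\le K,$$

*then*

$$\|r^K\|^2\le\|r^0\|^2+\sum_{k=0}^{K-1}\frac{\|e^k\|^2}{\Delta_k}.\tag{7}$$

*Proof* Let $\ell_k(y)=g(y^k)+\langle r^k,y-y^k\rangle$, and put $\theta_k=h_k/S_{k-1}\in(0,1]$. Define affine minorants of $g$ by

$$M_0=\ell_0,\qquad M_k=(1-\theta_k)M_{k-1}+\theta_k\ell_k.$$

Let $z^k$ be the gradient of $M_k$. Since $\theta_K=1$, we have $z^K=r^K$. Set $V_0=\|r^0\|^2$ and

$$V_k=\|z^k\|^2+\frac2{S_{k-1}}(g-M_{k-1})(y^k),\qquad 1\le k\le K.$$

Then $V_K\ge\|r^K\|^2$. Because $\ell_k(y^k)=g(y^k)$ and $1-\theta_k=S_k/S_{k-1}$, we also have

$$V_k=\|z^k\|^2+\frac2{S_k}(g-M_k)(y^k),\qquad 0\le k<K.$$

Fix $k\ge1$ and write $u=r^k-z^{k-1}$. From $z^k=z^{k-1}+\theta_ku$,

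$$\|z^k\|^2-\|z^{k-1}\|^2=2\theta_k\langle u,r^k\rangle-(2\theta_k-\theta_k^2)\|u\|^2.$$

Since $u$ is a subgradient of $g-M_{k-1}$ at $y^k$,

$$(g-M_{k-1})(y^k)-(g-M_{k-1})(y^{k-1})\le-\langle u,h_kr^k+e^{k-1}\rangle.$$

Multiply this inequality by $2/S_{k-1}$ and add it to the preceding identity. The terms in $\langle u,r^k\rangle$ cancel. As $2\theta_k-\theta_k^2=\Delta_{k-1}/S_{k-1}^2$, we obtain

$$V_k-V_{k-1}\le-\frac{\Delta_{k-1}}{S_{k-1}^2}\|u\|^2-\frac2{S_{k-1}}\langle u,e^{k-1}\rangle\le\frac{\|e^{k-1}\|^2}{\Delta_{k-1}}.$$

Summing over $k$ proves (7). □

When old errors are much larger than recent ones, (7) can be improved by first redistributing them. Put $E_k=a_k+\dots+a_{K-1}$, with $E_K=0$. Let $\varphi$ be the least concave function on $[0,S_0^2]$ such that $\varphi(S_k^2)\ge E_k$ for $0\le k\le K$. It is affine on each interval $[S_{k+1}^2,S_k^2]$, and we call its slope there $\sigma_k$. Define $W\ge0$ by

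$$W^2=\int_0^{S_0^2}\varphi'(s)^2\,ds=\sum_{k=0}^{K-1}\sigma_k^2\Delta_k.$$

**Theorem 1 (Worst case under the distance test)** *Under Assumption 1, every run of (2) that satisfies (D) and $\|\lambda^1-\lambda^*\|\le d$ obeys*

$$\|A\bar x^K-b\|\le\varepsilon_K+W.\tag{8}$$

*For every choice of the data, equality holds for some such run with $A=I_K$ and $J=\mu\|\cdot\|_1$.*

*Proof* The concave function $\varphi$ attains its maximum at the right endpoint, so $0\le\sigma_0\le\dots\le\sigma_{K-1}$. Put $\sigma_{-1}=0$ and $\beta_k=\varphi(S_k^2)-E_k\ge0$. A least concave majorant meets the data at its endpoints and at its corners. Therefore

$$\beta_0=\beta_K=0,\qquad \beta_{k+1}-\beta_k=a_k-\sigma_k\Delta_k,\qquad \beta_k=0\ \text{ if }\sigma_k>\sigma_{k-1}.\tag{9}$$

*Upper bound.* We construct a second dual sequence in which part of each error is postponed. Let $\tilde y^0=y^0$. Suppose that $k<K$ and $\|\tilde y^k-y^k\|\le\beta_k$. By (5) and (9),

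$$\|\tilde y^k-\lambda^{k+1}\|\le\beta_k+a_k=\sigma_k\Delta_k+\beta_{k+1}.$$

Hence the segment joining these two points contains a point $\tilde\lambda^{k+1}$ with

$$\|\tilde y^k-\tilde\lambda^{k+1}\|\le\sigma_k\Delta_k,\qquad\|\tilde\lambda^{k+1}-\lambda^{k+1}\|\le\beta_{k+1}.$$

Set $\tilde y^{k+1}=P_{k+1}(\tilde\lambda^{k+1})$. Nonexpansiveness gives $\|\tilde y^{k+1}-y^{k+1}\|\le\beta_{k+1}$, so the construction continues.

Let $\tilde r^0=0$ and $\tilde r^k=(\tilde\lambda^k-\tilde y^k)/h_k\in\partial g(\tilde y^k)$. Since $\beta_K=0$, we have $\tilde\lambda^K=\lambda^K$ and thus $\tilde r^K=r^K$. Lemma 2, applied with $e^k=\tilde y^k-\tilde\lambda^{k+1}$, gives $\|r^K\|\le W$. Now (8) follows from $A\bar x^K-b=r^K+Aw^K$.

*Attainment.* Define

$$\gamma_i=(\sigma_i^2-\sigma_{i-1}^2)^{1/2},\qquad b_i=S_i\gamma_i.$$

Summation by parts gives $\|b\|=W$. Let $e_i^k=a_k\gamma_i/\sigma_k$ if $i\le k$ and $\sigma_k>0$, and let $e_i^k=0$ otherwise. Since $\sum_{i\le k}\gamma_i^2=\sigma_k^2$, we have $\|e^k\|\le a_k$.

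We check the hypothesis of Lemma 1. If $\gamma_i=0$, every $t_i^k$ vanishes. If $\gamma_i>0$, then $\beta_i=0$ and $\sigma_l>0$ for $l\ge i$. For $i<k\le K$, (9) then gives

$$\sum_{l=i}^{k-1}\Big(\frac{a_l}{\sigma_l}-\Delta_l\Big)=\sum_{l=i}^{k-1}\frac{\beta_{l+1}-\beta_l}{\sigma_l}=\frac{\beta_k}{\sigma_{k-1}}+\sum_{l=i+1}^{k-1}\beta_l\Big(\frac1{\sigma_{l-1}}-\frac1{\sigma_l}\Big)\ge0.$$

Consequently,

$$t_i^k\ge\gamma_i(S_i^2-S_k^2)-\gamma_iS_i(S_i-S_k)=\gamma_iS_k(S_i-S_k)\ge0.$$

Lemma 1 yields $\hat x^K=0$. Choose $w^K$ of norm $\varepsilon_K$ in the direction of $-b$, or in any direction if $b=0$. Then $\|\bar x^K-b\|=\varepsilon_K+W$. □

Theorem 1 identifies every valid way of discounting squared errors by their age.

**Corollary 1 (Admissible weights)** *Let $h_k=1$ and $c_1,\dots,c_K>0$. The inequality*

$$\|A\hat x^K-b\|^2\le c_K\|\lambda^1-\lambda^*\|^2+\sum_{j=1}^{K-1}c_j\|Aw^{K-j}\|^2\tag{10}$$

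*holds for all runs under Assumption 1 if and only if*

$$\sum_{j=1}^i\frac1{c_j}\le i^2,\qquad 1\le i\le K.\tag{11}$$

*Condition (11) is necessary already for $A=I$ and $J=\mu\|\cdot\|_1$.*

*Proof* Write $u_k=1/c_{K-k}$, so that (11) reads $\sum_{k\ge i}u_k\le S_i^2$ for $0\le i<K$.

Assume (11). Take for $a_0,\dots,a_{K-1}$ the actual norms appearing in (10). By (9) and summation by parts, $\sum_k a_k\sigma_k=W^2$. With $\gamma_i$ as above,

$$\sum_ku_k\sigma_k^2=\sum_i\gamma_i^2\sum_{k\ge i}u_k\le\sum_i\gamma_i^2S_i^2=W^2.$$

The Cauchy–Schwarz inequality gives $W^4\le W^2\sum_ka_k^2/u_k$. Since $\|r^K\|\le W$, (10) follows.

Conversely, fix $i$. Take $a_k=u_k$ for $K-i\le k<K$ and $a_k=0$ otherwise, and let $E=\sum_ka_k$. Then $W^2\ge\varphi(i^2)^2/i^2\ge E^2/i^2$. Applying (10) to the extremal run gives $W^2\le\sum_ka_k^2/u_k=E$. Hence $E\le i^2$. □

The weights $c_j=1/(2j-1)$ are the only ones that give equality throughout (11).

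*Remark 1* The differences of errors that appear in [1] can be retained. For unit penalties, apply Lemma 2 to $g+\langle Aw^K,\cdot\rangle$ and the points $y^1,\dots,y^K$. The subgradients become $r^k+Aw^K$ and the errors become $A(w^k-w^K)$. Thus

$$\|A\bar x^K-b\|^2\le\|r^1+Aw^K\|^2+\sum_{j=1}^{K-1}\frac{\|A(w^K-w^{K-j})\|^2}{2j-1}.$$

Under the hypotheses of [1], the term $j=1$ alone equals the left-hand side.

### 2.5 Error Forgetting under the Gap Test

The gap test allows us to compare $\bar x^k$ with any other point. We compare it with a weighted average of itself and the later iterates.

**Theorem 2 (Worst case under the gap test)** *Under Assumption 1, every run of (2) that satisfies (G) and $\|\lambda^1-\lambda^*\|\le d$ obeys*

$$\|A\bar x^K-b\|^2\le\inf_{0<\tau<h_K^2}\left\{\frac{a_K^2}{\tau}+\sum_{k=0}^{K-1}\frac{a_k^2}{S_k^2-\tau}\right\}.\tag{12}$$

*For every choice of the data, equality holds for some such run with $A=I_K$ and $J=\mu\|\cdot\|_1$. If $\varepsilon_K=0$, the right-hand side equals $\sum_{k<K}a_k^2/S_k^2$.*

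*Proof* The last assertion follows by letting $\tau\downarrow0$.

*Upper bound.* Fix $0<\tau<h_K^2$, write $y=y^K$, and let

$$q(x)=J(x)-\langle y,Ax-b\rangle+g(y)=D_J^{A^\top y}(x,\hat x^K).$$

This function is convex and nonnegative, and (G) makes it finite at every $\bar x^k$. For $1\le k<K$ we have $S_k\ge h_K$, so $T_k:=S_k-\tau/S_k>0$. Define, backwards in $k$,

$$\xi^K=\bar x^K,\qquad\xi^k=\frac{h_k\bar x^k+T_k\xi^{k+1}}{h_k+T_k}.$$

For $1\le k\le K$, set

$$v^k=A\xi^k-b,\qquad q_k=q(\xi^k),\qquad\rho^k=\lambda^k-y-S_{k-1}v^k,$$

$$U_k=\|v^k\|^2-\frac{2q_k}{S_{k-1}}-\frac{\|\rho^k\|^2}{\tau}.$$

We estimate the increments of $U_k$ and then its two end values.

Fix $1\le k<K$ and let $u=v^{k+1}-v^k$. The definition of $\xi^k$ and the convexity of $q$ give

$$h_k(A\bar x^k-b)=h_kv^k-T_ku,\qquad h_k\big(q(\bar x^k)-q_k\big)\ge T_k(q_k-q_{k+1}).\tag{13}$$

By (2b) and $S_{k-1}=h_k+S_k$, the first relation implies

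$$\rho^{k+1}=\rho^k-\frac{\tau}{S_k}u.\tag{14}$$

Up to an additive constant, $L_k(x)$ equals $q(x)-\langle\lambda^k-y,Ax-b\rangle+\frac{h_k}2\|Ax-b\|^2$. Hence (G) and (13) yield

$$
\begin{aligned}
a_k^2&\ge2h_k\big(L_k(\bar x^k)-L_k(\xi^k)\big)\\
&\ge2T_k(q_k-q_{k+1})+2T_k\langle\lambda^k-y-h_kv^k,u\rangle+T_k^2\|u\|^2.
\end{aligned}
$$

Substitute $\lambda^k-y-h_kv^k=S_kv^k+\rho^k$ and divide by $T_kS_k=S_k^2-\tau$. This gives

$$\frac{a_k^2}{S_k^2-\tau}\ge\frac{2(q_k-q_{k+1})}{S_k}+\Big(2\langle v^k,u\rangle+\|u\|^2\Big)+\Big(\frac2{S_k}\langle\rho^k,u\rangle-\frac{\tau}{S_k^2}\|u\|^2\Big).$$

The first large bracket is $\|v^{k+1}\|^2-\|v^k\|^2$. By (14), the second is $(\|\rho^k\|^2-\|\rho^{k+1}\|^2)/\tau$. Since $q_k/S_k\ge q_k/S_{k-1}$, we conclude that

$$U_{k+1}-U_k\le\frac{a_k^2}{S_k^2-\tau}.\tag{15}$$

At the last step, $\rho^K=-h_KAw^K$. By (6) and (G), $2h_Kq_K+\|\rho^K\|^2\le a_K^2$. As $S_{K-1}=h_K$ and $\tau<h_K^2$, it follows that

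$$U_K\ge\|A\bar x^K-b\|^2-\frac{a_K^2}\tau.\tag{16}$$

At the first step, the definition of $g$ gives $J(\xi^1)\ge\langle\lambda^*,v^1\rangle-g(\lambda^*)$. Together with $g(y)\ge g(\lambda^*)$, this yields $q_1\ge\langle\lambda^*-y,v^1\rangle$. Write $p=\lambda^1-\lambda^*$, so that $y-\lambda^*=p-\rho^1-S_0v^1$. Then

$$
\begin{aligned}
U_1&\le-\|v^1\|^2+\frac2{S_0}\langle p-\rho^1,v^1\rangle-\frac{\|\rho^1\|^2}\tau\\
&\le\frac{\|p-\rho^1\|^2}{S_0^2}-\frac{\|\rho^1\|^2}\tau\le\frac{\|p\|^2}{S_0^2-\tau},
\end{aligned}\tag{17}
$$

where the last step is the Cauchy–Schwarz inequality. Since $\|p\|\le a_0$, combining (15)–(17) proves (12).

*Attainment.* We first find $\tau\in[0,h_K^2]$ and a nonnegative $\gamma\in\mathbb R^K$ such that

$$a_i=(S_i^2-\tau)\gamma_i\quad(0\le i<K),\qquad a_K=\tau\|\gamma\|.\tag{18}$$

The function

$$f(\tau)=\tau\Big(\sum_{i<K}\frac{a_i^2}{(S_i^2-\tau)^2}\Big)^{1/2}$$

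is continuous on $[0,h_K^2)$ and vanishes at $0$. If it takes the value $a_K$, choose such a $\tau$ and let the first equations in (18) define $\gamma$. Otherwise $f<a_K$ throughout the interval, which forces $a_{K-1}=0$. In that case take $\tau=h_K^2$, define $\gamma_i$ by (18) for $i<K-1$, and choose $\gamma_{K-1}\ge0$ so that $\tau\|\gamma\|=a_K$.

Let $b_i=S_i\gamma_i$. Then

$$\|b\|^2=\tau\|\gamma\|^2+\sum_{i<K}a_i\gamma_i.$$

By (18), this is the value at $\tau$ of the expression in braces in (12), or its limit if $\tau$ is an endpoint. It therefore suffices to produce an admissible run with $\bar x^K=0$.

Let $e^k$ be $a_k$ times the unit vector of coordinate $k$. In Lemma 1,

$$t_i^k=a_i-(S_i-S_k)b_i=(S_iS_k-\tau)\gamma_i,$$

which is nonnegative for $i<k<K$. So the lemma applies, and $\|\lambda^1-\lambda^*\|=d$.

For $1\le k<K$, the error increases only coordinate $k$, where $\hat x_k^k=b_k\ge0$ and $y_k^k=\mu$. The Bregman distance in (6) vanishes, so (G) holds with equality. At the last step, Lemma 1 gives $\hat x^K=\tau\gamma/h_K$ and $y^K=\mu\mathbf 1$. Choose $\bar x^K=0$. The Bregman distance again vanishes, and $\|w^K\|=\tau\|\gamma\|/h_K=\varepsilon_K$. Hence (G) holds at step $K$ as well. □

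Let $R_K^D$ and $R_K^G$ denote the worst-case residuals determined by Theorems 1 and 2.

**Corollary 2 (Constant tolerance)** *Let $h_k=1$ and $\varepsilon_k=\varepsilon>0$. For $d=0$, the values $R_K^D$ and $R_K^G$ are (3) and (4). For every fixed $d$, as $K\to\infty$,*

$$R_K^D\sim\varepsilon\sqrt{\tfrac12\ln K},\qquad R_K^G\to C\varepsilon,\qquad\text{where}\quad C^2=\min_{0<\tau<1}\Big(\frac1\tau+\sum_{j=1}^\infty\frac1{j^2-\tau}\Big).$$

*For every $K$,*

$$(R_K^G)^2\le\frac{d^2}{K^2-1/2}+4.7\,\varepsilon^2.\tag{19}$$

*Proof* For $d=0$, the polygon through the points $(S_k^2,E_k)$ has successive slopes $\varepsilon/(2j-1)$, $1\le j<K$, followed by $0$. It is already concave, which gives (3). Increasing $d$ cannot decrease the worst case. By (5) and (7), it adds at most $d^2/(2K-1)$ to $W^2$. This proves the asymptotic formula for $R_K^D$.

Formula (4) is a special case of (12). The limit of $R_K^G$ follows because $d^2/(K^2-\tau)$ and the tail of the series tend to zero uniformly in $\tau\in(0,1)$. For (19), take $\tau=1/2$ and use

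$$\sum_{j\ge2}\frac1{j^2-1/2}\le\frac27+\frac2{17}+\sum_{j\ge4}\frac1{j^2-1}<0.7.\qquad\square$$

**Corollary 3 (Vanishing tolerances)** *Let $h_k=1$, and fix $d$ and a sequence $(\varepsilon_k)$.*

1. *$R_K^G\to0$ if and only if $\varepsilon_k\to0$.*
2. *$R_K^G=O(1/K)$ if and only if $\varepsilon_k=O(1/k)$.*
3. *If $(\varepsilon_k)$ is nonincreasing, then $R_K^D\to0$ if and only if $\varepsilon_k\sqrt{\ln k}\to0$.*

*Proof* Theorem 2, with $\tau=1/2$ for the upper estimate, gives

$$\varepsilon_K^2\le(R_K^G)^2\le2\varepsilon_K^2+2\sum_{k<K}\frac{a_k^2}{(K-k)^2}.$$

Points 1 and 2 follow, since $\sum_j j^{-2}<\infty$ and $\sum_{k=1}^{K-1}k^{-2}(K-k)^{-2}=O(K^{-2})$.

For point 3, $R_K^D$ is at least (3) with $\varepsilon=\varepsilon_K$, which proves necessity. For sufficiency, apply (5) and (7) to the run and split the sum at $k=K/2$. For $K\ge2$,

$$\|r^K\|^2\le\frac1{K-1}\sum_{k\le K/2}a_k^2+\varepsilon_{\lfloor K/2\rfloor}^2(1+\ln K).$$

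Both terms tend to zero. □

*Remark 2* For $J=\mu\|\cdot\|_1$, Assumption 2 of [1] requires $\bar x^k$ and $\hat x^k$ to have the sign pattern of $x^*$. Suppose only that they have the same sign pattern as each other. Then the Bregman distance in (6) vanishes, so (D) implies (G). With unit penalties and constant tolerance, we obtain $\limsup_K\|A\bar x^K-b\|\le C\varepsilon$. Identification of the optimal face is thus not needed to prevent accumulation in the residual.

It cannot be dropped, however, from the statement that old errors have no effect at all. Take $d=0$, unit penalties, $K\ge3$, and only $\varepsilon_1$ nonzero. Theorem 2 gives a run with $w^2=\dots=w^K=0$ and $\|\bar x^K-x^*\|=\varepsilon_1/(K-1)$.

*Remark 3* Our upper bounds concern the residual. No bound on the distance to the solution set can depend on the data alone: replacing $A$ by $sA$ and $J(x)$ by $J(sx)$ preserves residuals and both tests, while dividing distances by $s$. Our lower bounds have $A=I$, so they apply directly to the quantities $\|w^k\|$ and $\|\bar x^K-x^*\|$ used in [1].

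*Remark 4* The extremal problems depend on the data and have $K$ variables. Thus (3) is a worst case over problems, and we do not claim unbounded growth on one fixed problem. The extremal runs can be made to start from the multiplier $0$ by replacing $J(x)$ with the piece-wise linear function $J(x)-\langle\lambda^1,x\rangle$. When $d=0$, one can instead keep $J$ and precede the run by exact steps. After coordinates with $b_i=0$ are deleted, exact steps with unit penalty act as $\lambda\mapsto\min(\lambda+b,\mu\mathbf 1)$ and reach $\mu\mathbf 1$ from $0$ in finitely many steps.

## 3 Conclusions

Without identification of the optimal face, Bregman iteration discounts old errors but need not erase them. With unit penalties and an exact last step, a squared error of age $j$ enters the squared residual with weight at most $1/(2j-1)$ under the distance test. Under the gap test, the squared tolerance of age $j$ has weight $1/j^2$. Theorems 1 and 2 give the exact worst cases for all tolerances and penalties. Since $\ell_1$ problems attain both, piece-wise linearity alone does not improve the worst case. What keeps the residual within a constant multiple of the tolerance, uniformly over the convex problems of Assumption 1, is control of the subproblem objective gap.

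## References

1. W. Yin and S. Osher. Error forgetting of Bregman iteration. *Journal of Scientific Computing*, 54:684–695, 2013.
2. S. Osher, M. Burger, D. Goldfarb, J. Xu, and W. Yin. An iterative regularization method for total variation-based image restoration. *Multiscale Modeling and Simulation*, 4(2):460–489, 2005.
3. W. Yin, S. Osher, D. Goldfarb, and J. Darbon. Bregman iterative algorithms for $\ell_1$-minimization with applications to compressed sensing. *SIAM Journal on Imaging Sciences*, 1(1):143–168, 2008.
4. M. R. Hestenes. Multiplier and gradient methods. *Journal of Optimization Theory and Applications*, 4:303–320, 1969.
5. M. J. D. Powell. A method for nonlinear constraints in minimization problems. In R. Fletcher, editor, *Optimization*, pages 283–298. Academic Press, 1969.
6. R. T. Rockafellar. Monotone operators and the proximal point algorithm. *SIAM Journal on Control and Optimization*, 14:877–898, 1976.
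7. R. T. Rockafellar. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. *Mathematics of Operations Research*, 1(2):97–116, 1976.
8. A. Pătraşcu and P. Irofti. Complexity of inexact proximal point algorithm for minimizing convex functions with Holderian growth. arXiv:2108.04482, 2021.
9. O. Güler. On the convergence of the proximal point algorithm for convex minimization. *SIAM Journal on Control and Optimization*, 29(2):403–419, 1991.
10. A. B. Taylor, J. M. Hendrickx, and F. Glineur. Exact worst-case performance of first-order methods for composite convex optimization. *SIAM Journal on Optimization*, 27(3):1283–1313, 2017.
11. G. Gu and J. Yang. Tight convergence rate in subgradient norm of the proximal point algorithm. arXiv preprint, 2023.
12. Y.-F. Liu, X. Liu, and S. Ma. On the nonergodic convergence rate of an inexact augmented Lagrangian framework for composite convex programming. *Mathematics of Operations Research*, 44(2):632–650, 2019.
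13. R. Andrews, J. Carpentier, and A. Taylor. Augmented Lagrangian methods for infeasible convex optimization problems and diverging proximal-point algorithms. arXiv:2506.22428, 2025.
14. Y. Xu. Iteration complexity of inexact augmented Lagrangian methods for constrained convex programming. *Mathematical Programming*, 185:199–244, 2021.
15. M. Barré, A. Taylor, and F. Bach. Principled analyses and design of first-order methods with inexact proximal operators. arXiv:2006.06041, 2020.
16. S. Salzo and S. Villa. Inexact and accelerated proximal point algorithms. *Journal of Convex Analysis*, 19(4):1167–1192, 2012.
17. K. Liu and J. Hu. Sharp last-iterate objective bounds for Douglas–Rachford splitting. arXiv:2612.01305, 2026.
18. O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. In *Proceedings of the 30th International Conference on Machine Learning*, 2013.
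19. M. Zamani and F. Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.
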